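# A short proof of the risk bound for the preprocessed Yaroslavsky filter

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the risk bound of Salmon, Willett and Arias-Castro for the preprocessed Yaroslavsky filter on cartoon images. The proof rests on one fact: the leverages of a least squares fit add up to at most the number of parameters. It needs no oracle theorem and no estimate on design matrices, and it covers weights that depend on the noise near an edge. The original result is written as a two-sided bound. We show that its lower half cannot hold for every first-stage estimator, and that it does hold for the worst one.

## 1 Introduction

This paper revisits the analysis of the *preprocessed Yaroslavsky (PY) filter*, which computes the weights of Yaroslavsky's filter [8] from a pilot estimate of the image. Salmon, Willett and Arias-Castro [6, Theorem 2] bound its risk when the pilot is accurate outside a thin strip around the edges. They compare the filter with a weight oracle. For the risk of that oracle they refer to [1, Theorem 4.4], which builds on the membership oracle and on the study of local polynomial regression (LPR) in [1, Section 8]. We know of no other proof. The comparison also leaves a case open: a pixel outside the strip can have neighbors inside it, whose weights may differ from the oracle's and depend on the noise.

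We bound the error of the filter directly, summed over the image. The contributions are as follows:

- Simplicity: one elementary lemma and one normal equation replace the oracle theorems and the LPR theory behind them. The shape of the foreground enters only through the number of pixels in the strip.
- Completeness: the inequality that controls the bias also controls the unreliable neighbors.
- Sharpness: the same lemma shows in what sense the bound is two-sided.

The ingredients have precedents. In degree zero, our lemma is the covering argument for kernel estimates of Devroye and Wagner [3] and Spiegelman and Sacks [7]; see [4, Chapter 5]. The trace identity for least squares is classical [4, Chapter 11]. Leverages are reciprocals of Christoffel functions, which Bertin and Klutchnikoff [2] use in place of eigenvalue bounds in pointwise density estimation. They bound these at a point under geometric conditions, whereas we need only sums. The split according to the success of the pilot, and the triangle inequality in Step 1 below, come from [6].

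Section 2 sets up the model, and Section 3 defines the filters and proves the lemma. Section 4 states the main theorem and proves the upper bound. Lower bounds are in Section 5.

## 2 Problem formulation

The model is that of [1, 6]. Pixels are indexed by $i\in I_n^d=\{1,\dots,n\}^d$ and located at $x_i=((i_1-1/2)/n,\dots,(i_d-1/2)/n)$. The data are
$$y_i=f_i+\varepsilon_i,\qquad f_i=f(x_i),$$
with independent $N(0,\sigma^2)$ noise. Distances and open balls $B(x,t)$ refer to the supnorm $\|\cdot\|$ unless stated otherwise.

Let $\alpha\ge1$, and let $\lfloor\alpha\rfloor$ be the largest integer strictly below $\alpha$. A function $g:[0,1]^d\to[0,1]$ is in $\mathcal H_d(\alpha,C_0)$ if its partial derivatives of orders $1,\dots,\lfloor\alpha\rfloor$ are bounded by $C_0$, and those of order $\lfloor\alpha\rfloor$ are $(\alpha-\lfloor\alpha\rfloor)$-Hölder with constant $C_0$. Let $T_xg$ be its Taylor polynomial of degree $\lfloor\alpha\rfloor$ at $x$. By Taylor's formula, for some $L=L(d,\alpha,C_0)\ge 1$,
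$$|g(x')-g(x)|\le L\|x'-x\|,\qquad |g(x')-T_xg(x')|\le L\|x'-x\|^\alpha. \tag{1}$$

**Definition 1 (Cartoon function class)** *The class $\mathcal F$ consists of the images $f=\mathbb 1_\Omega f_\Omega+\mathbb 1_{\Omega^c}f_{\Omega^c}$ such that:*

- *$f_\Omega,f_{\Omega^c}\in\mathcal H_d(\alpha,C_0)$, and $|f_\Omega-f_{\Omega^c}|\ge1/C_0$ on $\partial\Omega$;*
- *$\Omega\subset(0,1)^d$ is the image of the open Euclidean unit ball under an injection $\phi:\mathbb R^d\to\mathbb R^d$, where $\phi$ and $\phi^{-1}$ are $C_0$-Lipschitz.*

The class is empty if $C_0<2$, since $\Omega$ has diameter at least $2/C_0$. We take $C_0>2$, which is used only to build the test images of Section 5. The risk of an estimator is
$$\mathcal R_n(\widehat{\mathbf f})=\sup_{f\in\mathcal F}\mathrm{MSE}_f(\widehat{\mathbf f}),\qquad \mathrm{MSE}_f(\widehat{\mathbf f})=n^{-d}\,\mathbb E\|\widehat{\mathbf f}-\mathbf f\|_2^2 .$$
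Following [6], we put
$$h^{\mathrm{WO}}=(\sigma^2/n^d)^{1/(d+2\alpha)},\qquad \mathcal R^{\mathrm{WO}}=(\sigma^2/n^d)^{2\alpha/(d+2\alpha)}.$$
The symbols $\lesssim$ and $\asymp$ refer to $n\to\infty$. The quantities $d,\alpha,C_0,\sigma$ are held fixed, as are the filter parameters $r$ and $h_y$ introduced below.

## 3 Neighborhood filters

Let $\mathcal P$ be the space of polynomials of degree at most $r$, where $r\ge\lfloor\alpha\rfloor$, and let $q=\dim\mathcal P$. We identify a polynomial with the vector of its values at the pixels. For a set of pixels $A$, write $\langle u,v\rangle_A=\sum_{j\in A}u_jv_j$ and $\|u\|_A^2=\langle u,u\rangle_A$.

**Local polynomial regression (LPR):** As in [1, 6], the spatial kernel is the box kernel, with windows $N_i=\{j:\|x_j-x_i\|\le h\}$. A filter selects a set $W_i\subset N_i$ containing $i$ and computes
$$p_i\in\arg\min_{p\in\mathcal P}\|\mathbf y-p\|_{W_i},\qquad \widehat f_i=p_i(x_i)\ \text{ clipped to }[0,1]. \tag{2}$$
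The restriction of $p_i$ to $W_i$ is an orthogonal projection of the data, so $\widehat f_i$ is unique even when $p_i$ is not. For $r=0$ the fit is the average over $W_i$.

**Lemma 1 (Leverages)** *For every set of pixels $A$ and every $h>0$ there are numbers $\ell_i\ge0$, $i\in A$, such that*
$$p(x_i)^2\le\ell_i\,\|p\|^2_{A\cap N_i}\qquad\text{for all }p\in\mathcal P, \tag{3}$$
*and, for every vector $b$ indexed by $I_n^d$,*
$$\sum_{i\in A}\ell_i\le q\lceil1/h\rceil^d,\qquad \sum_{i\in A}\ell_i\|b\|_{N_i}^2\le3^dq\,\|b\|_2^2. \tag{4}$$

*Proof:* Partition space into the cubes $h(k+[0,1)^d)$, $k\in\mathbb Z^d$. Let $Q$ be the set of pixels of $A$ in one cube. Take an orthonormal basis $e_1,\dots,e_m$ of the restriction of $\mathcal P$ to $Q$, and set $\ell_i=\sum_se_s(x_i)^2$ for $i\in Q$. Cauchy–Schwarz gives $p(x_i)^2\le\ell_i\|p\|_Q^2$, and $Q\subset A\cap N_i$. This proves (3).

Moreover $\sum_{i\in Q}\ell_i=m\le q$. The pixels occupy at most $\lceil1/h\rceil^d$ cubes, which gives the first part of (4). In the second, the coefficient of $b_j^2$ is $\sum_{i\in A\cap N_j}\ell_i$, and $N_j$ meets at most $3^d$ cubes. ∎

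## 4 The Preprocessed Yaroslavsky (PY) Filter

### 4.1 The algorithm

The filter $\widehat{\mathbf f}_h^{\mathrm{PY}}$ of [6] has two stages:

1. Form a pilot estimate $\widetilde{\mathbf f}$ from $\mathbf y$.
2. Apply (2) to the same data, with $W_i=\{j\in N_i:|\widetilde f_i-\widetilde f_j|<h_y\}$.

We fix any photometric bandwidth $h_y\in(0,1/C_0)$, so that $h_y\asymp1$. The pilot may be randomized.

### 4.2 Performance bounds

Call a pilot *$(\widetilde h,\delta,M)$-accurate* if, for each $f\in\mathcal F$, with probability at least $1-\delta$,
$$|\widetilde f_i-f_i|^2\le M\quad\text{for all } i\notin\Gamma,\qquad\text{where }\Gamma=\{i:B(x_i,\widetilde h)\cap\partial\Omega\ne\emptyset\}. \tag{5}$$
This is the hypothesis of [6, Theorem 2]. All three parameters may depend on $n$.

**Theorem 1** *If the pilot is $(\widetilde h,\delta,M)$-accurate with $M=o(1)$, then*
$$\mathcal R^{\mathrm{WO}}\ \lesssim\ \inf_h\mathcal R_n(\widehat{\mathbf f}_h^{\mathrm{PY}})\ \lesssim\ \widetilde h+\delta+\mathcal R^{\mathrm{WO}},$$
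*and any $h\asymp h^{\mathrm{WO}}$ achieves the upper bound.*

**Remark 1** In [6] the second inequality is written with $\asymp$. Theorem 1 gives this when $\widetilde h+\delta\lesssim\mathcal R^{\mathrm{WO}}$. It cannot hold for every pilot, because increasing $\widetilde h$ or $\delta$ preserves (5) without changing the filter; see Example 1. Theorem 2 proves the two-sided bound for the worst pilot.

**Remark 2** The proof also tracks the noise level. If $h\asymp h^{\mathrm{WO}}$ satisfies (6) below, the risk is at most
$$\delta+C\big[(1+\sigma^2)\max(\widetilde h,1/n)+\mathcal R^{\mathrm{WO}}\big],$$
with $C$ independent of $\sigma$. For $\widetilde h\ge1/n$, the upper bound is therefore uniform over bounded $\sigma$.

*Proof of the upper bound:* Fix $f\in\mathcal F$ and let $E$ be the event (5). For $h\asymp h^{\mathrm{WO}}$ and large $n$,
$$Lh+2\sqrt M<\min(h_y,\ 1/C_0-h_y). \tag{6}$$
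Let $A$ be the set of pixels outside $\Gamma$ that lie in a given one of $\Omega$ and $\Omega^c$, and let $g$ be the corresponding smooth piece. Put $G_i=A\cap N_i$ and take $\ell_i$ from Lemma 1. None of these objects is random.

*Step 1: the selected pixels.* Let $i\in A$ and $j\in N_i\setminus\Gamma$. If $j\in A$, then $|f_i-f_j|\le Lh$. Otherwise the segment $[x_i,x_j]$ meets $\partial\Omega$, and the jump condition with (1) gives $|f_i-f_j|\ge1/C_0-Lh$. On $E$, passing to the pilot changes these differences by at most $2\sqrt M$. Hence, by (6),
$$G_i\subset W_i\subset G_i\cup\Gamma. \tag{7}$$

*Step 2: one pixel.* Work on $E$. Let $i\in A$, $T=T_{x_i}g$ and $u=p_i-T$. Then $u$ is a least squares fit to $\mathbf y-T$ on $W_i$. Since $T(x_i)=f_i\in[0,1]$, we have $|\widehat f_i-f_i|\le|u(x_i)|$. By (1) and (7), on $W_i$ we can write
$$\mathbf y-T=\boldsymbol\varepsilon\mathbb 1_{G_i}+v,\qquad |v_j|\le b_j:=Lh^\alpha+(1+|\varepsilon_j|)\mathbb 1\{j\in\Gamma\}.$$
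Let $\Pi_i$ be the orthogonal projection of $\mathbb R^{G_i}$ onto the restriction of $\mathcal P$. The normal equation gives
$$\|u\|_{W_i}^2=\langle u,\mathbf y-T\rangle_{W_i}=\langle u,\Pi_i\boldsymbol\varepsilon\rangle_{G_i}+\langle u,v\rangle_{W_i}\le\|u\|_{W_i}\big(\|\Pi_i\boldsymbol\varepsilon\|_{G_i}+\|b\|_{N_i}\big).$$
Together with (3) and $G_i\subset W_i$, this yields
$$\mathbb 1_E\,(\widehat f_i-f_i)^2\le2\ell_i\big(\|\Pi_i\boldsymbol\varepsilon\|_{G_i}^2+\|b\|_{N_i}^2\big). \tag{8}$$
The right-hand side no longer involves the pilot.

*Step 3: summation.* We have $\mathbb E\|\Pi_i\boldsymbol\varepsilon\|_{G_i}^2=\sigma^2\operatorname{tr}\Pi_i\le q\sigma^2$. So (8) and (4) give
$$\mathbb E\Big[\mathbb 1_E\sum_{i\in A}(\widehat f_i-f_i)^2\Big]\le2q^2\sigma^2\lceil1/h\rceil^d+2\cdot3^dq\,\mathbb E\|b\|_2^2,$$
where $\mathbb E\|b\|_2^2\le3L^2n^dh^{2\alpha}+3(1+\sigma^2)|\Gamma|$. Add the two choices of $A$. On $\Gamma$, and on the event $E^c$, bound each squared error by 1. With $C=C(d,q,L)$ we obtain
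$$\mathrm{MSE}_f(\widehat{\mathbf f}_h^{\mathrm{PY}})\le\delta+C\Big(h^{2\alpha}+\frac{\sigma^2}{(nh)^d}+(1+\sigma^2)\frac{|\Gamma|}{n^d}\Big). \tag{9}$$
For $h\asymp h^{\mathrm{WO}}$, the first two terms in parentheses are of order $\mathcal R^{\mathrm{WO}}$.

It remains to count $\Gamma$. Let $t=\max(\widetilde h,1/n)$, which we may assume is at most 1. The boundary $\partial\Omega$ is a $C_0$-Lipschitz image of the unit sphere, so $O(t^{1-d})$ balls of radius $t$ cover it. The doubled balls cover $\Gamma$, and each contains $O((nt)^d)$ pixels. Thus $|\Gamma|\lesssim n^dt$.

This finishes the proof when the strip is at least one pixel wide. Smaller $\widetilde h$ costs nothing more, because (5) itself forces $\widetilde h+\delta\gtrsim1/n$ (Lemma 2). ∎

**Example 1 (Linear filter)** For $\widetilde h\le1/2$, let $\widetilde f_i$ be the mean of the data in $B(x_i,\widetilde h)$. This ball contains at least $(n\widetilde h)^d$ pixels. By (1) and a Gaussian union bound, (5) holds with
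$$\sqrt M=L\widetilde h+\sigma\sqrt{2\log(2n^d/\delta)/(n\widetilde h)^d}.$$
With $\widetilde h=n^{-1/2}$ and $\delta=1/n$, we have $M=o(1)$, so the risk tends to zero. The same pilot also satisfies (5) with $\delta=1/2$. A lower bound of order $\delta$ is therefore false for this pilot.

**Example 2 (Weight oracle)** Steps 1–3 work for any nonrandom set $\Gamma$ outside which the pilot is accurate. Taking $\widetilde{\mathbf f}=\mathbf f$, $\Gamma=\emptyset$ and $\delta=M=0$ in (9) recovers the oracle upper bound of [6, Theorem 1]. No regularity of $\Omega$ is needed for it.

## 5 Lower bounds

Let $\Omega_0$ be an open Euclidean ball, concentric with the unit cube, of fixed radius $\lambda\in(1/C_0,1/2)$. It satisfies Definition 1 with both Lipschitz constants strictly below $C_0$.

*Proof of the lower bound in Theorem 1:* This is the classical bump argument [5], and it applies to every estimator. Put $a=h^{\mathrm{WO}}$ and choose $m\asymp a^{-d}$ disjoint cubes $z_k+(0,a)^d$ inside $\Omega_0$. Fix a smooth $\psi\not\equiv0$ with compact support in $(0,1)^d$, and set $\psi_k(x)=c\,a^\alpha\psi((x-z_k)/a)$. For a small constant $c$, all the images
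$$\mathbb 1_{\Omega_0}\Big(\tfrac34+\sum_k\theta_k\psi_k\Big),\qquad\theta\in\{-1,1\}^m,$$
belong to $\mathcal F$. Since $na\to\infty$, the sampled bumps satisfy $\|\psi_k\|_2^2\asymp a^{2\alpha}(na)^d=\sigma^2$.

Draw the signs independently and uniformly. The data then split into independent problems, the $k$th equivalent to one observation from $N(\theta_k\|\psi_k\|_2,\sigma^2)$. Its signal-to-noise ratio is bounded, so $\mathbb E\operatorname{Var}(\theta_k\mid\mathbf y)\gtrsim1$. The worst-case risk is at least the Bayes risk, which is
$$n^{-d}\sum_k\|\psi_k\|_2^2\,\mathbb E\operatorname{Var}(\theta_k\mid\mathbf y)\gtrsim m\sigma^2/n^d\asymp\mathcal R^{\mathrm{WO}}.\qquad∎$$

The terms $\widetilde h$ and $\delta$ are also necessary, provided that (5) can be met with a constant factor to spare. Example 1 supplies pilots that do so. Put $\kappa=1/(12\sqrt d)$.

**Theorem 2 (Worst pilot)** *Let $1/(\kappa n)\le\widetilde h=o(1)$, $\delta\le1$ and $M=o(1)$. If a $(\kappa\widetilde h,\delta/2,M)$-accurate pilot exists, then there is a $(\widetilde h,\delta,M)$-accurate pilot for which*
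$$\inf_h\mathcal R_n(\widehat{\mathbf f}_h^{\mathrm{PY}})\asymp\widetilde h+\delta+\mathcal R^{\mathrm{WO}}.$$

*Proof:* Let $\bar{\mathbf f}$ be the given pilot and $E$ the event on which it is accurate. Let $H$ be an independent event of probability $\delta/2$. On $H$, flag every pixel. Otherwise, flag $j$ if two values of $\bar{\mathbf f}$ at pixels within $\widetilde h/2$ of $x_j$ differ by at least $1/2$. Define $\eta>0$ by $3^dq\eta^2=1/16$, and let $S$ be the set of flagged pixels with $|y_j-1/2|\le\eta$. Set
$$\widetilde f_j=\tfrac12\mathbb 1\{j\in S\}\ \text{ if $j$ is flagged},\qquad \widetilde f_j=\bar f_j\ \text{ otherwise}.$$

On $E\setminus H$, the values of $\bar{\mathbf f}$ within $\widetilde h/2$ of a pixel $j\notin\Gamma$ differ by at most $L\widetilde h+2\sqrt M<1/2$. Such a pixel is not flagged, so $\widetilde{\mathbf f}$ is $(\widetilde h,\delta,M)$-accurate.

Now take $f=\mathbb 1_{\Omega_0}$, and let $\Gamma_0$ be the set of pixels at distance less than $\kappa\widetilde h$ from $\partial\Omega_0$. Since $\kappa\widetilde h\ge1/n$, we have $|\Gamma_0|\gtrsim n^d\widetilde h$. From any $j\in\Gamma_0$, move radially by $\pm\widetilde h/4$ and round to the grid. This gives two pixels within $\widetilde h/2$ of $x_j$, on opposite sides of $\partial\Omega_0$. Their Euclidean distance to $\partial\Omega_0$ is at least $\widetilde h(1/4-1/12-1/24)>\sqrt d\,\kappa\widetilde h$, so neither is in $\Gamma_0$. Hence all of $\Gamma_0$ is flagged on $E$.

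On $E\cup H$, every pilot value outside $S$ is therefore within $\sqrt M$ of 0 or 1. As $h_y<1/2$, for large $n$ we get $W_i=S\cap N_i$ for all $i\in S$ and all $h$. Projections contract norms, so $\|p_i-\frac12\|_{W_i}\le\|\eta\mathbb 1_S\|_{N_i}$. Lemma 1 with $A=S$ gives
$$\|\widehat{\mathbf f}-\tfrac12\|_S^2\le3^dq\eta^2|S|=|S|/16 .$$
But $\|\mathbf f-\frac12\|_S^2=|S|/4$. By the triangle inequality, $\|\widehat{\mathbf f}-\mathbf f\|_2^2\ge|S|/16$ on $E\cup H$.

Each pixel satisfies $|y_j-1/2|\le\eta$ with the same fixed probability $\gamma>0$. Taking expectations on $H$ and on $E$ in turn,
$$16\,\mathrm{MSE}_f\ge\gamma\delta/2,\qquad16\,\mathrm{MSE}_f\ge\gamma|\Gamma_0|/n^d-\delta/2 .$$
Together these give $\mathrm{MSE}_f\gtrsim\delta+\widetilde h$, uniformly in $h$. Theorem 1 supplies the remaining term and the upper bound. ∎

Finally, we prove the fact used in Section 4 for strips narrower than a pixel.

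**Lemma 2** *If a pilot is $(\widetilde h,\delta,M)$-accurate with $M<1/4$, then $\widetilde h+\delta\gtrsim1/n$.*

*Proof:* Let $w=(1,0,\dots,0)$. Translate $\Omega_0$ by $O(1/n)$ so that its extreme boundary point in direction $w$ is a pixel $x_i$. For a small constant $c>0$, the bijections
$$\chi_\pm(x)=x\pm c\,(1/n-\|x-x_i\|)_+\,w$$
multiply distances by factors in $[1-c,1+c]$. So the sets $\Omega_\pm=\chi_\pm(\Omega_0)$ satisfy Definition 1.

Both maps fix all other pixels, and $\chi_\pm^{-1}(x_i)=x_i\mp sw$ with $s=c/((1+c)n)$. Thus the sampled images $\mathbb 1_{\Omega_+}$ and $\mathbb 1_{\Omega_-}$ differ exactly at $i$, and $x_i$ is at distance at least $(1-c)s/\sqrt d\asymp1/n$ from both boundaries.

If $\widetilde h$ is below this distance, thresholding $\widetilde f_i$ at $1/2$ tests $N(0,\sigma^2)$ against $N(1,\sigma^2)$ with both error probabilities at most $\delta$. Then $\delta\ge\mathbb P(\varepsilon_i>1/2)$, a positive constant. ∎

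## 6 Conclusion

The risk bound for the PY filter follows from the pointwise inequality (8) and the fact that leverages sum to at most $q$ in each cube. Individual windows may be badly conditioned, or contaminated by pixels selected using the noise, but their total contribution is controlled. The resulting rate is attained with $h\asymp h^{\mathrm{WO}}$ and $h_y\asymp1$, and it cannot be improved under the deviation bound alone.
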